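# Regret Minimization against Forgetful Strategies in Bounded-Memory and Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor whose losses depend on recent history would like to do as well as the best rule that maps recent history to an inspection level. Blocki, Christin, Datta and Sinha modeled this problem as a bounded-memory game with $n$ states. For perfect information and an oblivious adversary, they asked whether regret can be minimized in polynomial time, or at least brought below $\gamma$ in time $n^{O(\log(1/\gamma))}$. We show that the answers depend on how quickly the competing rule forgets its initial state.

Our main algorithm applies to every finite stochastic game of perfect information against an oblivious adversary. It requires only the competing strategy to forget, and assumes nothing about the dynamics of the game. In memory-$m$ games with constantly many defender actions and outcomes, it runs in polynomial time and has average regret $n^{O(1)}/\sqrt T$ against all fixed strategies that forget completely in $O(m)$ rounds. Against strategies whose memory has half-life $O(m)$, it reaches regret $\gamma$ in time $n^{O(\log(1/\gamma))}$. In a Markov decision process with $n$ states, $A$ actions and adversarial transitions revealed after each round, half-life $\tau$ costs time $(nA)^{O(\tau\log(1/\gamma))}$. Earlier methods are exponential in $n$ or in $1/\gamma$. If sparse noisy parities are hard, then both exponents are optimal up to a constant factor, for fixed $\tau$ and sufficiently small fixed $\gamma$. The polynomial-time result extends, at rate $T^{-1/3}$, to $k$-adaptive adversaries with $k=O(m)$ whose hidden actions affect payoffs but not outcomes.

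## 1 Introduction

Regret minimization lets a decision maker do nearly as well as the best of a set of experts without a model of the environment. Consider a hospital that decides each week how closely to audit access to its records. Its loss depends on what it did and found in recent weeks, and so do the audit rules it would like to compete with.

Blocki, Christin, Datta and Sinha [6] captured this setting with *bounded-memory games*, in which the state lists the last $m$ outcomes. The experts are the *fixed strategies*, which map the $n$ states to actions. There are exponentially many of them. For perfect information and an oblivious adversary, Blocki et al. proposed an algorithm that starts afresh every $m/\gamma$ rounds. It gives up $\gamma$ per round and takes time $n^{O(1/\gamma)}$. Their second open question asks whether this loss can be removed in polynomial time. Their third asks whether the exponent can be lowered, for example to $\log(1/\gamma)$.

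A similar problem arises in Markov decision processes with adversarial transitions. Under a mixing assumption, regret can be minimized by tracking every policy separately, and the design of an efficient algorithm was left open in [1].

We address these questions through one property of the expert. A fixed strategy sees only the current state, but it can use its own actions to carry information forward indefinitely. We say that it has *half-life* $\tau$ if $\tau$ rounds of play halve the influence of its initial state. Table 1 summarizes our results.

| Games | Experts | Time to reach regret $\gamma$ |
|---|---|---|
| Bounded memory | Forget completely in $O(m)$ rounds | $\mathrm{poly}(n,1/\gamma)$ (Corollary 1) |
| Bounded memory | Half-life $O(m)$ | $n^{\Theta(\log(1/\gamma))}$ (Corollary 1, Theorem 1) |
| Stochastic, $\mathrm{poly}(n)$ defender actions | Half-life $\tau$ | $n^{\Theta(\tau\log(1/\gamma))}$ (Corollary 1, Theorem 1) |
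| As above, $O(1)$ adversary actions | Half-life $O(1)$ | $\mathrm{poly}(n,1/\gamma)$ (Theorem 3) |
| Bounded memory, hidden $O(m)$-adaptive actions that affect only payoffs | Forget completely in $O(m)$ rounds | $\mathrm{poly}(n,1/\gamma)$ (Theorem 4) |

**Table 1.** The first four rows assume perfect information and an oblivious adversary. The bounded-memory games have constantly many defender actions and outcomes. The lower bounds rest on Assumption 1 and hold for fixed $\tau\ge 3$ and sufficiently small fixed $\gamma$.

Thus the second question of [6] has a positive answer for strategies that forget completely in $O(m)$ rounds. These include all rules that react to the last $m$ outside signals. For half-life $O(m)$, the running time suggested in the third question is achievable and, under Assumption 1, optimal. Our algorithms promise nothing against strategies that never forget. The lower bound shows that polynomial time requires some restriction on the experts.

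The main new idea is a *rehearsal*. Before each block of rounds, the defender replays the previous block in simulation, from a fixed state. It couples the end of the simulation to its real state and then carries on as if the simulation had happened. The payoff of this procedure is bounded below by a concave function of the defender's plan. The bound is nearly exact for every forgetful strategy, so no-regret learning on it suffices.

## 2 Related Work

The closest work is that of Blocki et al. [6]. We use their model and their implicit representation of weights on adaptive strategies, which is related to the path kernels of Takimoto and Warmuth [21]. They also prove that regret minimization is hard with imperfect information, and that it is impossible in general stochastic games when all fixed strategies are experts. Remark 1 compares our benchmark with theirs.

For losses with memory, Merhav et al. [17] and Geulen et al. [13] compete with a finite set of experts by switching between them rarely. Arora et al. [5] treat bandit feedback. These methods keep a weight for each expert, which is exponentially expensive here. Feige et al. [12] show that stateful experts can force very slow rates under bandit feedback. Liu et al. [16] also observe that a bounded window does not prevent a player from storing information in its own actions.

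Even-Dar et al. [10] give an efficient algorithm for Markov decision processes with adversarial rewards and fixed transitions. Abbasi-Yadkori et al. [1] allow adversarial transitions under a uniform mixing assumption. Their total regret is $O(\sqrt T)$, but their running time is linear in the number of policies. To our knowledge, no earlier algorithm for that problem is quasi-polynomial in $n$ and $1/\gamma$, even for constant mixing time.

Several of our ingredients are known. Strategies in a game tree are linearized by the sequence form [14]. Coupling consecutive distributions is standard for metrical task systems [7]. Violations of flow constraints are penalized in [2]. In linear control, Agarwal et al. [3] compete with stable controllers through a convex class of responses to recent disturbances. The rehearsal plays a similar role for arbitrary finite dynamics. Our lower bound adapts the parity reductions of [1, 18] and the use of random constraint satisfaction by Sharan et al. [20].

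## 3 Preliminaries

A game has a set $\Sigma$ of $n$ states, an initial state $\sigma_0$, and a set $\mathcal X_A$ of adversary actions, which may be infinite. It also has finite sets $\mathcal X_D$ of defender actions and $\mathcal O$ of outcomes, each of size at least two. We write $W=|\mathcal X_D||\mathcal O|$.

In state $\sigma$ the players simultaneously choose actions $d$ and $a$. The defender receives $P(\sigma,d,a)\in[0,1]$, and an outcome $O$ is drawn from $\Pr[\,\cdot\mid\sigma,d,a]$. The next state $\sigma\cdot O$ is a known function of $\sigma$ and $O$. Every finite stochastic game has this form with $\mathcal O=\Sigma$. So does a Markov decision process whose rewards and transitions are chosen anew in each round.

In a *bounded-memory-$m$ game*, $\Sigma=\mathcal O^m$ records the last $m$ outcomes and the law of the outcome does not depend on $\sigma$. We call such a game *small* if $W=O(1)$. In a small game $W^m=n^{O(1)}$.

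The defender always observes the outcome and its own payoff. With *perfect information* it also observes $a$ after the round, and can evaluate the payoffs and outcome probabilities that $a$ determines. We count these evaluations, arithmetic operations, exponentials and random draws at unit cost.

We write $\|\cdot\|$ for half the $\ell_1$ norm. For measures $\mu,\nu$ of equal mass, $\|\mu-\nu\|=\max_S(\mu(S)-\nu(S))$.

## 4 Definition of Regret

### 4.1 Adversary Model

Following [6], divide time into stays of $k+1$ rounds. An adversary is *$k$-adaptive* if its action is a function of the round number and the outcomes seen during the current stay. It is *oblivious* if $k=0$. This function is arbitrary, unknown to the defender, and fixed before play.

Let $\bar P(D,A,T)$ be the expected average payoff of strategy $D$ against adversary $A$ over $T$ rounds from $\sigma_0$. The regret against a set $S$ of experts is

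$$\bar R(D,A,T,S)=\max_{f\in S}\bar P(f,A,T)-\bar P(D,A,T).$$

Each expert is run along its own trajectory. For a $k$-adaptive adversary this is the $k$-adaptive regret of [6].

Algorithms are given $T$. An algorithm *reaches regret $\gamma$ by round $T_0$* if its regret is at most $\gamma$ for every $T\ge T_0$. It does so *in time $X$* if $T_0$ and its computation per round are both at most $X$.

### 4.2 Forgetful Strategies

Let $L$ be a multiple of $k+1$, and divide time into blocks of $L$ rounds. For a fixed strategy $f:\Sigma\to\mathcal X_D$, let $M_j^f(\sigma,\cdot)$ be the law of the state at the end of block $j$ when $f$ plays that block from $\sigma$.

**Definition 1.** The strategy $f$ is *$(L,\delta)$-forgetful* against $A$ if

$$\|M_j^f(\sigma,\cdot)-M_j^f(\sigma',\cdot)\|\le\delta\qquad\text{for all } j,\sigma,\sigma'.$$

We write $F_{L,\delta}$ for the set of these strategies. A strategy in $F_{L,0}$ *forgets completely* in $L$ rounds. A strategy in $F_{\tau,1/2}$ has *half-life* $\tau$.

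The condition concerns only the adversary actually faced. The largest distance between two rows of a stochastic matrix is submultiplicative, so $F_{\tau,1/2}\subseteq F_{i\tau,2^{-i}}$ for every integer $i\ge1$.

**Remark 1.** Blocki et al. state their $n^{O(1/\gamma)}$ bound for all fixed strategies. Their analysis lets the expert enter each block in the *learner's* state. This can change the expert's payoff by the full length of the block. For example, let $m=1$ and let both the outcome and the payoff equal $d\in\{0,1\}$. The rule "repeat the last action" earns 1 per round from one state and 0 from the other. For half-life $\tau$ the change is at most $2\tau$ per block, so we regard $n^{O(1/\gamma)}$ as the earlier bound for half-life $O(m)$. Our proofs do not use their theorems.

## 5 Audit Examples

**Reactive rules.** Suppose that each outcome of a bounded-memory game includes a *signal* whose law does not depend on the defender's action. Examples are the number of accesses, or the action of an oblivious adversary. A *reactive* rule chooses the inspection level as an arbitrary function of the last $m$ signals.

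Against an oblivious adversary, every reactive rule forgets completely in $2m$ rounds. To see this, couple two runs so that they receive the same signals. After $m$ rounds their actions agree, and from then on their outcomes can be coupled to agree. After $m$ more rounds their states agree.

Finding the best reactive rule in hindsight is nevertheless NP-hard. Let $m=1$, let the signals be the vertices of a graph, and let each outcome also record the defender's binary action. The adversary presents the two ends of each edge in turn and pays if the defender responds to them differently. The best rule is a maximum cut. Our algorithm competes with this rule without finding it.

**Inconclusive audits.** Suppose that $m=1$ and that the outcome "inconclusive" has probability at least $p$ whatever the players do. Against an oblivious adversary, *every* fixed strategy then has half-life $\lceil1/p\rceil$.

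**Temporary staff.** In the speeding game of [6], the outcome is the defender's inspection level. The adversary reacts to it, and the reaction affects only payoffs. If we add the day of the week as a signal, every weekly inspection schedule becomes a reactive rule. Theorem 4 covers such games even when the adversary's reactions are never observed.

## 6 Hardness Results

Let $x\in\{0,1\}^N$ be uniformly random. A *planted sample* of sparsity $s$ consists of $s$ distinct uniformly random indices $i_1,\dots,i_s$ and the label $x_{i_1}\oplus\dots\oplus x_{i_s}$, flipped with probability $1/4$. All samples share the same $x$. A *random sample* has a uniform label instead.

**Assumption 1 (sparse noisy parity).** There are $c>0$ and $s_0$ such that the following holds for every fixed $s\ge s_0$. Every randomized $\mathrm{poly}(N)$-time algorithm has advantage $o(1)$ in distinguishing $\lfloor N^{cs}\rfloor$ planted samples from equally many random samples.

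Assumptions of this kind go back to Feige [11] and Alekhnovich [4]. Known polynomial-time algorithms need about $N^{s/2}$ samples, and there are corresponding sum-of-squares lower bounds [15].

**Theorem 1.** *Under Assumption 1 there are $c',\gamma_0>0$ with the following property. Fix $0<\gamma\le\gamma_0$ and an integer $1\le b\le\gamma^{-1/2}$. Consider bounded-memory-$m$ games with perfect information, two defender actions and an oblivious adversary. No algorithm running in time polynomial in $n$ and $T$ reaches regret $\gamma$ against the fixed strategies of half-life $3bm$ by round*

$$n^{c'b\log_2(1/\gamma)}.$$

*This holds already for games with 13 outcomes. It also holds for games with $m=1$ in which every fixed strategy has half-life $3b$.*

The polynomial may depend on $b$ and $\gamma$. In the reduction, an expert accumulates a parity in its own actions while random erasures limit its memory. Let $q\ge2$, $N=q^m$ and $\lambda=1-1/(2bm)$. We identify indices with words of $m$ letters from $\{1,\dots,q\}$.

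**Defender Actions:** $\{0,1\}$.

**Adversary Actions:** a letter, which may be marked or unmarked, or a label in $\{0,1\}$.

**Outcomes and States:** The outcome is $(a,d)$ with probability $\lambda$ and is *blank* otherwise. The initial state is all blanks. There are $4q+5\le q^4$ outcomes, so $n\le N^4$.

**Rewards:** A *hit* is an outcome $(a,d)$ in which $a$ is a label and $d=a$. The payoff is 1 if the state contains a hit, and 0 otherwise.

**Adversary Strategy:** Given $H$ samples, the adversary plays one phase of $sm+1$ rounds per sample. It spells out the $s$ indices, marking the last letter of each, and then plays the label. After the last phase it plays $m$ arbitrary letters. Thus $T=H(sm+1)+m$, and the total payoff is $m$ times the number of hits.

**The Expert:** If the state contains a blank or a label, $f_x$ plays 0. Otherwise the letters in the state spell an index $i$. Let $(a,d)$ be the latest outcome. Then $f_x$ plays $d\oplus x_i$ if $a$ is marked, and $d$ if it is not.

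**Claim 1.** *Against every oblivious adversary, $f_x$ has half-life $3bm$. If $m=1$, so does every fixed strategy.*

**Claim 2.** *With random samples, every defender scores a hit in each phase with probability $\lambda/2$. With planted samples, $f_x$ does so with probability at least $\lambda/2+\alpha$, where $\alpha=2^{-(s+1)/b}/4$.*

Both claims are proved in Appendix A.

*Proof of Theorem 1.* Set $s=\lfloor\frac b4\log_2\frac1\gamma\rfloor$ and $H=\lfloor N^{cs}\rfloor$. Then $\alpha\ge\gamma^{1/4}/8$. For sufficiently small $\gamma_0$ we have $s\ge\max\{s_0,\frac b8\log_2\frac1\gamma\}$ and

$$\gamma(s+2)\le\gamma^{1/2}\log_2(1/\gamma)\le\alpha/2 .$$

Take $c'=c/32$. Then $T\ge N^{cs}\ge n^{c'b\log_2(1/\gamma)}$.

Suppose that an algorithm as in the theorem exists. Given $H$ samples, simulate it against the adversary above, pick a uniformly random phase, and accept if that phase has a hit. This takes time $\mathrm{poly}(N)$.

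Random samples are accepted with probability $\lambda/2$. For planted samples, Claim 1 lets us apply the regret guarantee to $f_x$, for each $x$ and each sample sequence. Averaging and using Claim 2, the acceptance probability is at least

$$\frac\lambda2+\alpha-\frac{\gamma T}{mH}\ \ge\ \frac\lambda2+\alpha-\gamma(s+2)\ \ge\ \frac\lambda2+\frac\alpha2 .$$

The advantage is constant, contrary to Assumption 1. The two special cases follow by taking $q=2$ with $m\to\infty$, and $m=1$ with $q\to\infty$. $\square$

## 7 Regret Minimization Algorithms

The following is our main result.

**Theorem 2.** *Consider any game of perfect information, any oblivious adversary $A$ and any $L\ge1$. The algorithm $\mathsf{Rehearse}(L)$ uses $O(n^2W^{2L})$ operations per block and, for every $\delta\ge0$, satisfies*

$$\bar R(\mathsf{Rehearse}(L),A,T,F_{L,\delta})\ \le\ 3\delta+9\,|\mathcal O|^{L}\sqrt{\frac{nL\ln|\mathcal X_D|}{T}}+\frac{3L}{T}.$$

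**Corollary 1.** *Assume perfect information and an oblivious adversary, and let $0<\gamma\le1/2$.*

1. *In small bounded-memory games, regret $n^{O(1)}/\sqrt T$ against the fixed strategies that forget completely in $O(m)$ rounds is achievable with $n^{O(1)}$ operations per round.*
2. *In small bounded-memory games, regret $\gamma$ against the fixed strategies of half-life $O(m)$ can be reached in time $n^{O(\log(1/\gamma))}$.*
3. *In any stochastic game with $n$ states, regret $\gamma$ against the fixed strategies of half-life $\tau$ can be reached in time $(n|\mathcal X_D|)^{O(\tau\log(1/\gamma))}$.*

*Proof.* For the first part take $L=O(m)$ and $\delta=0$. For the others take $L=\tau\lceil\log_2(6/\gamma)\rceil$, where $\tau$ is the half-life, and $\delta=\gamma/6$. The last two terms of the bound sum to at most $\gamma/2$ once $T\ge nW^{O(L)}$. $\square$

Section 7.1 constructs the concave lower bound on the defender's payoff, and Section 7.2 uses it to prove Theorem 2. Sections 7.3 and 7.4 give two extensions.

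### 7.1 Reduction to Concave Rewards

Suppose that we learned a separate $L$-round strategy for each starting state. The payoff in a block would be a sum of products: the probability of starting in a state, times the payoff from that state. Both factors depend on the strategies being learned, so the payoff need not be concave. A rehearsal places both factors in one strategy tree, where their product becomes linear.

**Traces.** A *trace* is a sequence $h=(d^1,O^1,\dots,d^L,O^L)$. Suppose that block $j$ starts in $\sigma$ and follows $h$. We write

- $Q_j(\sigma,h)$ for the product of the probabilities of its outcomes;
- $r_j(\sigma,h)\in[0,1]$ for its average payoff per round;
- $\sigma\cdot h$ for its final state.

These are well defined for a $k$-adaptive adversary whenever $k+1$ divides $L$. Put $e(h)=\sigma_0\cdot h$. We define $Q_0$ by a dummy block in which one fixed outcome always occurs.

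**Plans.** A *pure plan* is a deterministic strategy for the following exercise. It plays $L$ rounds and sees their outcomes; this is the rehearsal. It is then told an arbitrary state, and plays $L$ more rounds. A pure plan is a table with one action for each sequence of observations. The table has at most $2n|\mathcal O|^{2L}$ entries, so the logarithm of the number of pure plans is at most

$$\Lambda=2n|\mathcal O|^{2L}\ln|\mathcal X_D|.$$

A *plan* $y$ is a distribution over pure plans. Let $y(h)$ be the probability that the pure plan, when shown the outcomes of $h$, plays the actions of $h$. Define $y(h,\sigma,h')$ in the same way for the whole exercise. Both are linear in $y$.

To *continue $y$ from $(h,\sigma)$*, draw a pure plan from $y$ conditioned on agreeing with $h$. Show it the outcomes of $h$ and the state $\sigma$, and let it play the real block. If block $j$ starts in $\sigma$, this produces the trace $h'$ with probability $y(h,\sigma,h')Q_j(\sigma,h')/y(h)$.

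**The concave reward.** The rehearsal for block $j$ replays block $j-1$ from $\sigma_0$. Its law is

$$\omega_j^y(h)=y(h)\,Q_{j-1}(\sigma_0,h).$$

Let $\mu_j^y$ be the law of $e(h)$ when $h\sim\omega_j^y$. Define

$$K_j^y(h,\sigma)=Q_{j-1}(\sigma_0,h)\sum_{h'}y(h,\sigma,h')\,Q_j(\sigma,h')\,\mathbf 1_{\sigma\cdot h'},$$

$$V_j(y)=\sum_{h,h'}Q_{j-1}(\sigma_0,h)\,y(h,e(h),h')\,Q_j(e(h),h')\,r_j(e(h),h').$$

Here $\mathbf 1_\sigma$ is the point mass at $\sigma$. The measure $K_j^y(h,\sigma)$ is $\omega_j^y(h)$ times the law of the final state when $y$ is continued from $(h,\sigma)$. The number $V_j(y)\in[0,1]$ is the expected average payoff if the real block starts where the rehearsal ends. Now set

$$\Phi_j(y)=\sum_h\max_\sigma\big\|K_j^y(h,\sigma)-K_j^y(h,e(h))\big\|+\Big\|\sum_hK_j^y(h,e(h))-\mu_{j+1}^y\Big\|,$$

$$U_j(y)=V_j(y)-\Phi_j(y).$$

The first term of $\Phi_j$ charges the plan if it fails to recover from starting in the wrong state. The second charges it if the block and the next rehearsal end with different laws. Since $V_j$, $K_j$ and $\mu_{j+1}$ are linear in $y$, the function $U_j$ is concave. It depends only on blocks $j-1$ and $j$.

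**Playing a plan.** The defender keeps track of the law $\pi$ of its real state. Initially $\pi$ is the point mass at the current state.

> **Procedure** $\mathsf{Play}(j,y)$
>
> 1. Form a joint law $\Gamma(h,\sigma)$ with marginals $\omega_j^y$ and $\pi$, under which $\Pr[e(h)\ne\sigma]=\|\mu_j^y-\pi\|$.
> 2. Given the real state $\sigma$, draw $h$ from $\Gamma(\cdot\mid\sigma)$.
> 3. Play block $j$ by continuing $y$ from $(h,\sigma)$.
> 4. Once $Q_j$ is known, set $\pi\leftarrow\sum_{h,\sigma}\Gamma(h,\sigma)\,K_j^y(h,\sigma)/\omega_j^y(h)$, summing over pairs with $\Gamma(h,\sigma)>0$.

For step 1, take a maximal coupling of $\mu_j^y$ and $\pi$, and then draw $h$ from $\omega_j^y$ conditioned on its final state.

**Claim 3.** *Fix plans $y_{j_0},\dots,y_{j_1}$. Start block $j_0$ in any state and run $\mathsf{Play}(j,y_j)$ for $j=j_0,\dots,j_1$. The expected total payoff, divided by $L$, is at least*

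$$\sum_{j=j_0}^{j_1}U_j(y_j)-1-\sum_{j=j_0}^{j_1-1}\big\|\mu_{j+1}^{y_{j+1}}-\mu_{j+1}^{y_j}\big\|.$$

For a fixed strategy $f$, let $v_f$ be the pure plan that rehearses $f$ from $\sigma_0$ and, when told $\sigma$, plays $f$ from $\sigma$. Let $p_j(f)$ be the expected average payoff of $f$ in block $j$ along its own trajectory.

**Claim 4.** *If $f\in F_{L,\delta}$, then $\sum_{j=1}^JU_j(v_f)\ge\sum_{j=1}^Jp_j(f)-3\delta J-1$.*

The claims of this section are proved in Appendix B.

### 7.2 An Efficient Regret Minimization Algorithm

Call a function of plans *explicit* if it is given as a linear combination of the coordinates $y(h)$ and $y(h,\sigma,h')$. The function $V_j$ is explicit.

We linearize $\Phi_j$ at a plan $y_j$ as follows. Write each norm in $\Phi_j$ as a maximum over subsets of $\Sigma$. Then fix all the subsets and states that attain the maxima at $y_j$. The result is an explicit function $\varphi_j$ satisfying

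$$\varphi_j(y_j)=\Phi_j(y_j),\qquad|\varphi_j(y)|\le\Phi_j(y)\le2\quad\text{for every plan }y. \tag{1}$$

> **Algorithm** $\mathsf{Rehearse}(L)$
>
> Set $J=\lfloor T/L\rfloor$ and $\eta=\sqrt{\Lambda/(9J)}$. For $j=1,\dots,J$:
>
> 1. Let $y_j$ give each pure plan $v$ probability proportional to $\exp\big(\eta\sum_{i<j}g_i(v)\big)$.
> 2. Run $\mathsf{Play}(j,y_j)$.
> 3. Set $g_j=V_j-\varphi_j$.
>
> Play arbitrarily in any remaining rounds.

**Claim 5.** *If the gains $g_j$ are explicit, then each block can be implemented with $O(n^2W^{2L})$ operations.*

We use the standard bound for exponential weights [8, Theorem 2.2]. For any sequence of gains with values in an interval of length $\beta$, and any pure plan $v$,

$$\sum_{j=1}^J\big(g_j(v)-g_j(y_j)\big)\le\frac\Lambda\eta+\frac{\eta\beta^2J}8. \tag{2}$$

*Proof of Theorem 2.* The bound is trivial if $T<L$, so let $J\ge1$. The plans $y_j$ depend only on the adversary's actions, which are fixed in advance. Hence Claim 3 applies.

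By (1), the gains lie in $[-2,3]$. The probability of any pure plan under $y_{j+1}$ is therefore at least $e^{-5\eta}$ times its probability under $y_j$. This gives $\|y_{j+1}-y_j\|\le5\eta$. Since $\mu_{j+1}^y$ is the $y$-mixture of the distributions $\mu_{j+1}^v$, each term in the last sum of Claim 3 is at most $5\eta$.

Let $f\in F_{L,\delta}$. By (1), $g_j(y_j)=U_j(y_j)$ and $g_j(v_f)\ge U_j(v_f)$. Apply Claim 3, then (2) with $\beta=5$, and then Claim 4. The algorithm's expected total payoff, divided by $L$, is at least

$$\sum_jU_j(v_f)-1-\frac\Lambda\eta-9\eta J\ \ge\ \sum_jp_j(f)-3\delta J-2-6\sqrt{\Lambda J}.$$

Fewer than $L$ rounds remain after block $J$. Since $LJ\le T$, the total regret is at most $3\delta T+6\sqrt{\Lambda LT}+3L$. Divide by $T$ and use $6\sqrt2<9$. Claim 5 gives the running time. $\square$

### 7.3 Games with Few Adversary Actions

When $\mathcal X_A$ is small, we can index plans by the adversary's actions instead of by traces.

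**Theorem 3.** *Consider a stochastic game of perfect information, given by rational tables, with $2\le|\mathcal X_A|<\infty$. For each $L$ there is an algorithm whose regret against $F_{L,\delta}$, for every oblivious adversary and every $\delta$, is at most*

$$3\delta+\mathrm{poly}\big(n,|\mathcal X_D|,|\mathcal X_A|^L\big)/\sqrt T .$$

*Its time per block is polynomial in the size of the game, $|\mathcal X_A|^L$ and $\log T$. In particular, for constant $|\mathcal X_A|$ and constant half-life, regret $\gamma$ is reached in time polynomial in the size of the game and $1/\gamma$, up to factors polylogarithmic in $T$.*

The proof is in Appendix B.

### 7.4 Hidden Actions and $k$-Adaptive Regret

We say that a bounded-memory game has *public outcome laws* if the adversary's action is a pair $(u,z)$ with the following properties. The sequence of components $u$ is fixed in advance, and each is revealed after its round. The law of the outcome depends only on $u$ and the defender's action. The component $z$ is hidden, may be $k$-adaptive, and may affect payoffs arbitrarily.

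**Theorem 4.** *Consider a bounded-memory-$m$ game with public outcome laws, and let $L\ge m$ be a multiple of $k+1$. There is an algorithm that uses $O(n^2W^{2L})$ operations per block and whose $k$-adaptive regret against $F_{L,\delta}$, for every $\delta$, is at most*

$$3\delta+O\Big(W^{2L}\sqrt{n\ln|\mathcal X_D|}\,(L/T)^{1/3}\Big).$$

The defender can still compute $\Phi_j$, and it estimates $V_j$ by occasional random play. The proof is in Appendix B.

For small games with $k=O(m)$, this gives a polynomial-time algorithm with vanishing $k$-adaptive regret against all reactive rules. The rate $T^{-1/3}$ is optimal up to logarithmic factors. Indeed, bandits with switching costs have that lower bound [9], and they form a memory-1 game in which the outcome is the defender's action and constant strategies forget in one round.

## 8 Open Questions

We have shown that the cost of competing with a fixed strategy is controlled by how quickly it forgets. Three questions remain.

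1. A rehearsal needs the outcome laws of the previous block. Can regret against strategies that forget completely be minimized efficiently when hidden actions also affect outcomes?
2. Can Theorem 1 be derived from a worst-case assumption such as $\mathsf{NP}\ne\mathsf{RP}$?
3. What is the best constant in the exponent $\Theta(\tau\log(1/\gamma))$?

## References

[1] Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. NIPS 2013. Earlier version by Abbasi-Yadkori, Bartlett and Szepesvári: arXiv:1303.3055.

[2] Y. Abbasi-Yadkori, P. Bartlett, A. Malek. Linear programming for large-scale Markov decision problems. ICML 2014.

[3] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML 2019.

[4] M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.

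[5] R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML 2012.

[6] J. Blocki, N. Christin, A. Datta, A. Sinha. Adaptive regret minimization in bounded-memory games. arXiv:1111.2888; GameSec 2013.

[7] A. Blum, C. Burch. On-line learning and the metrical task system problem. Machine Learning 39, 2000.

[8] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[9] O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC 2014.

[10] E. Even-Dar, S. Kakade, Y. Mansour. Experts in a Markov decision process. NIPS 2004.

[11] U. Feige. Relations between average case complexity and approximation complexity. STOC 2002.

[12] U. Feige, T. Koren, M. Tennenholtz. Chasing ghosts: competing with stateful policies. FOCS 2014.

[13] S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT 2010.

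[14] D. Koller, N. Megiddo, B. von Stengel. Fast algorithms for finding randomized strategies in game trees. STOC 1994.

[15] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017.

[16] M. Liu, A. Ozdaglar, T. Yu, K. Zhang. Regret minimization with adaptive opponents in repeated games. arXiv:2606.06486, 2026.

[17] N. Merhav, E. Ordentlich, G. Seroussi, M. Weinberger. On sequential strategies for loss functions with memory. IEEE Transactions on Information Theory 48(7), 2002.

[18] E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. STOC 2005.

[19] S. Shalev-Shwartz. Online learning and online convex optimization. Foundations and Trends in Machine Learning 4(2), 2012.

[20] V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. STOC 2018.

[21] E. Takimoto, M. Warmuth. Path kernels and multiplicative updates. Journal of Machine Learning Research 4, 2003.

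## Appendix A. Hardness Reduction: Proofs of Claims

*Proof of Claim 1.* Run $f_x$ from two states, with blanks occurring in the same rounds. Suppose that round $t$ is blank. Both runs then play 0 for the next $m$ rounds, so their outcomes agree in rounds $t,\dots,t+m-1$. Their states agree from then on.

A block has $3bm\ge2bm+m-1$ rounds. The final states can therefore differ only if none of its first $2bm$ rounds is blank. This has probability $\lambda^{2bm}<1/2$. If $m=1$, a blank makes the states equal under any fixed strategy. $\square$

*Proof of Claim 2.* A random label is independent of the defender's simultaneous action. So a hit has probability $\lambda/2$.

Now consider $f_x$ on planted samples. During the first $m$ rounds of a phase, the state contains a label or a blank, and $f_x$ plays 0.

Suppose that none of the $sm$ letters of the phase is blanked. By induction on $\ell$, the strategy plays $x_{i_1}\oplus\dots\oplus x_{i_\ell}$ in round $\ell m+1$ of the phase. It therefore matches the label with probability $3/4$.

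Suppose instead that a letter of $i_\ell$ is blanked. Then $f_x$ plays 0 in round $\ell m+1$. Given the indices and the positions of the blanks, its action in the label round depends only on $x_{i_{\ell+1}},\dots,x_{i_s}$. The label includes the independent uniform bit $x_{i_\ell}$, so they match with probability $1/2$.

The label round itself is not blank with probability $\lambda$. Hence a hit has probability $\lambda/2+\lambda^{sm+1}/4$. Bernoulli's inequality gives $\lambda^{bm}\ge1/2$, and so $\lambda^{sm+1}\ge2^{-(s+1)/b}$. $\square$

## Appendix B. Regret Minimization Algorithms: Proofs

*Proof of Claim 3.* Let $\pi_j$ be the value of $\pi$ at the start of block $j$. If $\pi_j$ is the law of the real state, then the pair $(h,\sigma)$ in step 2 has law $\Gamma$, and step 4 computes the law of the next real state. By induction, $\pi_j$ is always that law. Put $\varepsilon_j=\|\pi_j-\mu_j^{y_j}\|$.

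Fix $j$, and consider continuing $y_j$ from $(h,\sigma)$ in a block that starts in $\sigma$. Let $\rho(h,\sigma)\in[0,1]$ be the expected average payoff. Let $\kappa(h,\sigma)=K_j^{y_j}(h,\sigma)/\omega_j^{y_j}(h)$ be the law of the final state. Expectations below are over $(h,\sigma)\sim\Gamma$.

Since $h\sim\omega_j^{y_j}$, we have $V_j(y_j)=\mathbb E\,\rho(h,e(h))$. Also $\sigma\ne e(h)$ with probability $\varepsilon_j$. The real expected average payoff therefore satisfies

$$\mathbb E\,\rho(h,\sigma)\ge V_j(y_j)-\varepsilon_j. \tag{3}$$

Next, $\pi_{j+1}=\mathbb E\,\kappa(h,\sigma)$. Let $\nu=\mathbb E\,\kappa(h,e(h))=\sum_hK_j^{y_j}(h,e(h))$. Then

$$\|\pi_{j+1}-\nu\|\le\sum_h\omega_j^{y_j}(h)\max_\sigma\|\kappa(h,\sigma)-\kappa(h,e(h))\|.$$

The right side is the first term of $\Phi_j(y_j)$. The second term is $\|\nu-\mu_{j+1}^{y_j}\|$. By the triangle inequality,

$$\varepsilon_{j+1}\le\Phi_j(y_j)+\big\|\mu_{j+1}^{y_{j+1}}-\mu_{j+1}^{y_j}\big\|. \tag{4}$$

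The right side of (4) does not involve $\varepsilon_j$, so coupling errors do not accumulate. Sum (3) over $j$, and use (4), $\varepsilon_{j_0}\le1$ and $\Phi_{j_1}\ge0$. $\square$

*Proof of Claim 4.* For the plan $v_f$ and every $j\ge1$,

$$K_j^{v_f}(h,\sigma)=\omega_j^{v_f}(h)\,M_j^f(\sigma,\cdot),\qquad\mu_{j+1}^{v_f}=M_j^f(\sigma_0,\cdot).$$

Any two mixtures of rows of $M_j^f$ are within distance $\delta$. Each of the two terms of $\Phi_j(v_f)$ is therefore at most $\delta$.

Let $\rho_j(\sigma)\in[0,1]$ be the expected average payoff of $f$ in block $j$ from $\sigma$. Then $V_j(v_f)$ is the mean of $\rho_j$ under $\mu_j^{v_f}$. The number $p_j(f)$ is its mean under the law of $f$'s own state at the start of the block. For $j\ge2$ both laws are mixtures of rows of $M_{j-1}^f$, so $V_j(v_f)\ge p_j(f)-\delta$. For $j=1$ we use $V_1(v_f)\ge p_1(f)-1$. Summing proves the claim. $\square$

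*Proof of Claim 5.* We use implicit weights as in [6]. A *prefix* is an initial segment of some $(h,\sigma,h')$ that ends with an action. There are $O(nW^{2L})$ prefixes. Let $y(p)$ be the probability that a pure plan drawn from $y$ agrees with the prefix $p$. Each coordinate $y(h)$ or $y(h,\sigma,h')$ equals $y(p)$ for the prefix obtained by deleting the last outcome.

Since the gains are explicit, the weight of a pure plan is a product of stored numbers $w_p$ over the prefixes with which it agrees. Compute, from the longest prefixes to the shortest,

$$\hat w_p=w_p\prod_\xi\sum_{d}\hat w_{p,\xi,d}.$$

Here $\xi$ ranges over the observations that can come between $p$ and the next action. Such an observation is an outcome or, at the end of the rehearsal, an outcome together with a state. For maximal prefixes the product is empty.

A pure plan makes separate choices after different observations. By induction, $\hat w_p$ is the sum, over all ways of completing the plan below $p$, of the product of the weights at and below $p$. Hence

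$$y_j(p,\xi,d)=y_j(p)\,\frac{\hat w_{p,\xi,d}}{\sum_{d'}\hat w_{p,\xi,d'}},$$

and the first action has probability proportional to $\hat w_d$. One pass from the root gives all coordinates of $y_j$. Drawing each action with these ratios continues $y_j$ from any $(h,\sigma)$.

The quantities $Q_j$, $r_j$, $K_j$, $\Gamma$ and $\pi$, the maximizers in $\Phi_j$, and the coefficients of $g_j$ are computed directly from their definitions in $O(n^2W^{2L})$ operations. $\square$

*Proof of Theorem 3.* We replace plans by *tables*. For each word $w\in\mathcal X_A^L$, a table contains a distribution $\omega^w$ on $\Sigma$. For each $w$ and each pair of states $e,\sigma$, it also contains nonnegative numbers $x^{w,e,\sigma}(w',\sigma',d)$, where $w'$ is a word of length less than $L$. Omitting superscripts, we require

$$\sum_dx(\emptyset,\sigma',d)=\omega^w(e)\,\mathbf 1[\sigma'=\sigma],$$

$$\sum_dx(w'a,\sigma'',d)=\sum_{\sigma',d}x(w',\sigma',d)\Pr[\sigma''\mid\sigma',d,a]\qquad(|w'|<L-1).$$

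The tables form a polytope $Y\subseteq[0,1]^\Delta$, where $n\le\Delta=\mathrm{poly}(n,|\mathcal X_D|,|\mathcal X_A|^L)$.

In block $j$, let $w$ be the adversary's word in block $j-1$, chosen arbitrarily for $j=1$. The rehearsal is now a single state $e\sim\omega^w$, so $\mu_j^y=\omega^w$. To continue from $(e,\sigma)$, play $d$ with probability proportional to $x^{w,e,\sigma}(w',\sigma',d)$. Here $w'$ lists the adversary's actions so far in the block, and $\sigma'$ is the current state.

By induction on $|w'|$, the constraints imply that $x^{w,e,\sigma}(w',\cdot,\cdot)/\omega^w(e)$ is the law of the current state and action. Define $K_j$, $V_j$ and $\Phi_j$ by their descriptions in Section 7.1, with $e$ in place of both $h$ and $e(h)$. Then $K_j$, $V_j$ and $\mu_{j+1}$ are linear in the table, and the proof of Claim 3 applies unchanged.

For a fixed strategy $f$, let $\omega^w$ be the law of the state that $f$ reaches from $\sigma_0$ against $w$. Let $x^{w,e,\sigma}(w',\cdot,\cdot)$ be $\omega^w(e)$ times the law of the state and action of $f$ after $w'$, starting from $\sigma$. This table satisfies the identities used in Claim 4, so that claim holds too.

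Linearize as in (1). This gives $g_j(y)=\langle c_j,y\rangle$, where every coordinate of $c_j$ lies in $[-3,3]$. Let $y_j$ be the Euclidean projection of $\eta\sum_{i<j}c_i$ onto $Y$, with $\eta=1/\lceil\sqrt J\rceil$. Computing it is a convex quadratic program, solvable in polynomial time. The standard bound for this rule [19] gives, for all $v\in Y$,

$$\sum_j\langle c_j,v-y_j\rangle\le\frac{\Delta}{2\eta}+\eta\sum_j\|c_j\|_2^2=O(\Delta\sqrt J).$$

Projection does not increase Euclidean distances. Hence $\|\mu_{j+1}^{y_{j+1}}-\mu_{j+1}^{y_j}\|\le\sqrt n\,\eta\|c_j\|_2=O(\Delta/\sqrt J)$. As in the proof of Theorem 2, the total regret is at most $3\delta T+O(\Delta\sqrt{LT})$.

For the last statement, take $L=\tau\lceil\log_2(6/\gamma)\rceil$. Then $|\mathcal X_A|^L=(1/\gamma)^{O(1)}$. $\square$

*Proof of Theorem 4.* With public outcome laws, $Q_j(\sigma,h)$ depends neither on $\sigma$ nor on the hidden actions, and it is known after block $j$. The defender can therefore run $\mathsf{Play}$ and compute $\varphi_j$.

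Let $J=\lfloor T/L\rfloor$. We may assume $J\ge8$, since otherwise the bound is trivial. Put $B=\lceil J^{1/3}\rceil$ and $Z=|\mathcal X_D|^{2L}$. Group the blocks into $I=\lfloor J/B\rfloor$ epochs of $B$ blocks.

Epoch $i$ uses a single plan $y_i$, obtained by exponential weights from the gains $\hat G$ of earlier epochs, defined below. Choose a block $j^*$ uniformly among the blocks of the epoch other than the first. Play uniformly random actions in blocks $j^*-1$ and $j^*$. In the stretches before and after these two blocks, run $\mathsf{Play}(\cdot,y_i)$, resetting $\pi$ to a point mass at the start of each stretch.

Let $h,h'$ be the traces of the two random blocks, and let $\hat r$ be the average payoff received in the second. Since $L\ge m$, the real state after $h$ is $e(h)$. Thus $\hat r=r_{j^*}(e(h),h')$. Given $j^*$ and the earlier epochs, the pair $(h,h')$ has probability

$$Z^{-1}Q_{j^*-1}(\sigma_0,h)\,Q_{j^*}(e(h),h').$$

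Consequently, the explicit function $\hat V(y)=Z\,\hat r\,y(h,e(h),h')$ has conditional mean $V_{j^*}(y)$. Linearize each $\Phi_j$ of the epoch at $y_i$, and use the gain

$$\hat G_i=\frac{B-1}{B}\,\hat V-\frac1B\sum_{j\in\text{epoch }i}\varphi_j .$$

Its values lie in $[-2,Z+2]$. Let $G_i$ be its mean given the earlier epochs. Then $BG_i$ is the sum of $V_j-\varphi_j$ over the epoch, with the term $V_j$ of the first block omitted. By (1),

$$BG_i(y_i)\le\sum_{j\in\text{epoch }i}U_j(y_i),\qquad BG_i(v_f)\ge\sum_{j\in\text{epoch }i}U_j(v_f)-1 .$$

Condition on $j^*$ and on the play before a stretch. The plan $y_i$ is then fixed, so Claim 3 applies to the stretch, with its last sum equal to zero. There are at most two stretches, and $U_j\le1$ in the two random blocks. The conditional expected payoff of the epoch, divided by $L$, is therefore at least $BG_i(y_i)-4$.

Apply (2) to the $I$ gains $\hat G_i$, with $\beta=Z+4$ and $\eta=\sqrt{8\Lambda/I}/\beta$. Taking expectations gives

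$$\mathbb E\sum_i\big(G_i(v_f)-G_i(y_i)\big)\le(Z+4)\sqrt{I\Lambda/2}.$$

Combine these inequalities with Claim 4. Fewer than $BL$ rounds remain after the last epoch. The total regret against any $f\in F_{L,\delta}$, divided by $L$, is thus at most

$$3\delta J+1+5I+B+B(Z+4)\sqrt{I\Lambda/2}=3\delta J+O\big(Z\sqrt\Lambda\,J^{2/3}\big).$$

Multiply by $L/T$ and use $Z\sqrt\Lambda\le W^{2L}\sqrt{2n\ln|\mathcal X_D|}$. The gains are explicit, so Claim 5 gives the running time. $\square$
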